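# Double Regularized Total Least Squares Can Saturate at the Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tikhonov regularization recovers a sufficiently smooth solution of a linear ill-posed problem with error $O(\delta^{2/3})$, even if the operator also carries an error of size $\delta$. The double regularized total least squares method additionally corrects the kernel of the operator, using a convex penalty. We show that this correction can destroy almost all the gain from smoothness. Fix the weight of the kernel misfit and choose both regularization parameters optimally. For a deblurring problem with two kernel parameters, every convex penalty and almost every kernel in its domain, one of two fixed trigonometric polynomials then has worst-case error of exact order $(\delta/\log(1/\delta))^{1/2}$. For a convolution equation with a Haar sparsity penalty, the exact order is $\delta^{3/5}$. Both results follow from matching lower and upper bounds, which also determine how fast the weight must grow to restore the exponent $2/3$.

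## 1 Introduction

We study a linear ill-posed equation

$$B(k_0,f)=g_0 \tag{1}$$

in Hilbert spaces, where $B$ is bilinear. The kernel $k_0$ and the right-hand side $g_0$ are known only through approximations $k_\epsilon$ and $g_\delta$, with errors at most $\epsilon$ and $\delta$. The simplest treatment is Tikhonov regularization with the operator $B(k_\epsilon,\cdot)$. Total least squares methods instead estimate the operator together with the solution, see [5, 9] for general perturbations and [1, 10] for structured ones.

Bleyer and Ramlau [3] introduced the *double regularized total least squares* method (dbl-RTLS). With the identity as regularization operator, it minimizes

$$J(k,f)=\frac12\|B(k,f)-g_\delta\|^2+\frac\gamma2\|k-k_\epsilon\|^2+\frac\alpha2\|f\|^2+\beta\mathcal R(k), \tag{2}$$

where $\mathcal R$ is convex and $\gamma$ is a fixed weight. Under a joint source condition on kernel and solution, and a smallness condition, they obtained the rate $O(\delta+\epsilon)$ in a Bregman distance. For $f$ this is the norm rate $O(\sqrt{\delta+\epsilon})$. Bregman rates of this order for related bilinear schemes are proved in [2, 8].

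How much faster can the method converge for a smoother solution? Linear Tikhonov regularization saturates at the exponent $2/3$ [6, 12]. Nonlinear Tikhonov regularization attains this exponent under a higher source condition for the derivative of the forward map [11]. Saturation at $1/2$ is known for the discrepancy principle [6, 7], where it can be removed by a better parameter choice. One might therefore expect the exponent $2/3$ for (2).

We show that this expectation can fail for all choices of $\alpha$ and $\beta$. Let $\epsilon=\delta$, fix $\gamma$, and consider the worst-case error of the pair $(k,f)$ for the best parameters.

* In a deblurring problem with $k\in\mathbb R^2$, for every convex $\mathcal R$ and almost every $k_0\in\operatorname{dom}\mathcal R$, one of the solutions $1\pm e^{ix}$ has exact error order $(\delta/\log(1/\delta))^{1/2}$. Other blurs give every exponent in $(1/2,2/3)$ (Theorem 5.2).
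* For each prescribed rate $o(\sqrt\delta)$, a variant of this problem does not attain it (Theorem 5.3).
* For convolution on an interval with the Haar $\ell^1$ penalty, the type of model tested in [3], the exact order is $\delta^{3/5}$ for a kernel with two nonzero coefficients and a solution that is a singular function (Theorem 5.4).

Tikhonov regularization attains $O(\delta^{2/3})$ from the same data in all these cases. The lower bounds hold for all stationary points and allow parameters chosen with knowledge of the solution. We are not aware of an earlier result showing that dbl-RTLS saturates before Tikhonov regularization.

The examples violate the joint source condition of [3], and they must: for the class of problems considered here, we prove that this condition gives the rate $O(\delta^{2/3})$.

Section 2 presents the setting and two examples, and Section 3 defines the best possible error of the method. Section 4 contains the general lower and upper bounds, which are evaluated for the examples in Section 5.

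## 2 Problem formulation and examples

Let $\mathcal U,\mathcal V,\mathcal H$ be real Hilbert spaces and let $B:\mathcal U\times\mathcal V\to\mathcal H$ be bounded and bilinear. A *penalty* is a proper, convex, lower semicontinuous functional $\mathcal R:\mathcal U\to[0,\infty]$. With $f^\dagger$ denoting the solution of (1), we write

$$A_k=B(k,\cdot),\qquad C_f=B(\cdot,f),\qquad A=A_{k_0},\qquad C=C_{f^\dagger}.$$

The measurements satisfy

$$\|g_\delta-g_0\|\le\delta,\qquad \|k_\epsilon-k_0\|\le\epsilon,\qquad\text{where } \epsilon=\delta. \tag{3}$$

The lower bounds use $k_\epsilon=k_0$, so they apply to any other value of $\epsilon$ as well.

**Example 1.** Let $\mathcal V=\mathcal H=L^2((-\pi,\pi);\mathbb C)$ with inner product $\operatorname{Re}\frac1{2\pi}\int f\bar g$. Define a periodic blur by $Ke^{ijx}=\lambda_je^{ijx}$, $j\in\mathbb Z$, where either

$$\lambda_j=e^{-|j|}\qquad\text{or}\qquad\lambda_j=(1+|j|)^{-m},\quad m>\tfrac12 .$$

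The first choice is a Poisson kernel. For $k=(k^1,k^2)\in\mathcal U=\mathbb R^2$ put

$$B(k,f)=(k^1+k^2Q)Kf,\qquad (Qg)(x)=i\operatorname{sgn}(x)g(x). \tag{4}$$

The two halves of the detector thus have an uncertain common amplitude and an uncertain relative phase. Since $K$ is compact, $B$ maps weakly convergent sequences to strongly convergent ones, as required in [3].

**Example 2.** Let $\mathcal V=\mathcal H=L^2(0,1)$, $\mathcal U=L^2(-1,1)$ and

$$B(k,f)(x)=\int_0^1k(x-y)f(y)\,dy,\qquad \mathcal R(k)=\sum_{\nu\ge0}|\langle k,h_\nu\rangle| .$$

Here $(h_\nu)$ is the Haar basis of $\mathcal U$, with $h_0=2^{-1/2}$ and $h_1=2^{-1/2}\operatorname{sgn}$. For fixed $g$, the operator $f\mapsto C_f^*g$ is Hilbert–Schmidt. Hence $B$ is sequentially continuous for the weak topologies.

In both examples $J$ is coercive and weakly sequentially lower semicontinuous, so it has minimizers.

## 3 The best possible error of dbl-RTLS

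Put $r=g_\delta-B(k,f)$. We call $(k,f)$ *stationary* if

$$A_k^*r=\alpha f, \tag{5a}$$

$$C_f^*r-\gamma(k-k_\epsilon)\in\beta\,\partial\mathcal R(k). \tag{5b}$$

These conditions say that $J$ is minimal in each variable separately. They hold for every minimizer and for every fixed point of alternating minimization. In terms of the nonexpansive map $\operatorname{prox}_{b\mathcal R}=(\mathrm{Id}+b\,\partial\mathcal R)^{-1}$, condition (5b) reads

$$k=\operatorname{prox}_{(\beta/\gamma)\mathcal R}\big(k_\epsilon+C_f^*r/\gamma\big). \tag{6}$$

For an upper bound $\Gamma$ on the weight, define

$$E(\delta,\Gamma)=\sup_{(k_\epsilon,g_\delta)}\ \inf_{\alpha,\beta>0,\ 0<\gamma\le\Gamma}\ \inf_{(k,f)\text{ stationary}}\big(\|f-f^\dagger\|+\|k-k_0\|\big),$$

where the supremum runs over all measurements satisfying (3). The parameters are chosen after the measurements. A lower bound for $E$ therefore applies to every a priori, a posteriori or heuristic rule with $\gamma\le\Gamma$.

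## 4 Saturation and convergence rates

The following conditions are assumed throughout this section.

**Assumption A.**

(A1) $A$ is compact and injective with dense range. It has infinitely many singular values $\sigma_1\ge\sigma_2\ge\cdots$, counted with multiplicity, and $\inf_j\sigma_{j+1}/\sigma_j>0$.

(A2) $f^\dagger\ne0$ and $f^\dagger=A^*\omega$, where $\omega=Av$ for some $v\in\mathcal V$.

(A3) There are $\ell\in\mathcal U$, $q\in\mathcal H\setminus\operatorname{ran}A$ and a bounded linear operator $S:\mathcal U\to\mathcal V$ such that

$$Cu=\langle\ell,u\rangle q+ASu\qquad\text{for all }u\in\mathcal U.$$

Condition (A2) is the usual source condition for the rate $\delta^{2/3}$. Condition (A3) says that, to first order, a change of the kernel can be imitated by a change of the solution, apart from the component along $\ell$.

We fix $\gamma_0>0$. The symbols $\lesssim$ and $\asymp$ hide positive constants that may depend on the problem and on quantities declared fixed. They do not depend on $\delta$, on the measurements or on the remaining parameters.

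For $\tau>0$ let

$$G_\tau=(A^*A+\tau)^{-1}A^*,\qquad \psi(\tau)=\|G_\tau q\| .$$

The singular value expansion gives

$$\|G_\tau\|\le\frac1{2\sqrt\tau},\qquad\|G_\tau A\|\le1,\qquad\|G_\tau z\|\le\frac{\|A^*z\|}\tau . \tag{7}$$

It also shows that $\psi$ is positive, continuous and decreasing, and that $\tau\psi(\tau)$ is increasing. As $\tau\to0$, we have $\sqrt\tau\,\psi(\tau)\to0$ by dominated convergence, and $\psi(\tau)\to\infty$ because $q\notin\operatorname{ran}A$.

For $\Gamma\in[\gamma_0,\infty]$ define $\Theta$, $s=s(\delta,\Gamma)$ and $\rho$ by

$$\Theta(\tau)=\tau+\frac{\tau\psi(\tau)}\Gamma,\qquad \sqrt s\,\Theta(s)=\delta,\qquad \rho(\delta,\Gamma)=\Theta(s)=\frac\delta{\sqrt s}. \tag{8}$$

By monotonicity, $\rho\asymp\inf_\tau(\delta/\sqrt\tau+\Theta(\tau))$. Moreover $s\le\delta^{2/3}$, so $\delta/s=\Theta(s)/\sqrt s\to0$. Hence, for small $\delta$ and uniformly in $\Gamma$,

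$$\delta\le s\le\delta^{2/3},\qquad \delta^{2/3}=\rho(\delta,\infty)\le\rho(\delta,\Gamma)=o(\sqrt\delta). \tag{9}$$

The second term of $\Theta$ has a simple origin. Even for exact data, the residual is approximately $\alpha\omega$. By (6), it pushes the kernel in the direction

$$\zeta:=C^*\omega$$

by an amount of order $\alpha/\gamma$. The component of this drift along $\ell$ is then amplified by $\psi(\alpha)$, unless the penalty cancels it. The next definition excludes such a cancellation for a given set of ratios $\beta/\alpha$.

**Definition 4.1.** *Let $I\subset(0,\infty)$. Condition $N(I)$ holds if there are $\theta_0,\Lambda>0$ such that, for all $a>0$, $\eta\in I$, $\|d\|\le\theta_0$ and $\|\zeta'-\zeta\|\le\theta_0$,*

$$\zeta'-d/a\in\eta\,\partial\mathcal R(k_0+d)\quad\Longrightarrow\quad a\le\Lambda\big(|\langle\ell,d\rangle|+\|d\|^2\big).$$

For a pair $(k,f)$ we use the abbreviations

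$$e=f-f^\dagger,\quad d=k-k_0,\quad t=\langle\ell,d\rangle,\quad n=g_\delta-g_0,\quad z=r-\alpha\omega,$$

and $\Delta=\|e\|+\|d\|+\alpha$. By bilinearity,

$$r=n-Ae-Cd-B(d,e). \tag{10}$$

**Lemma 4.2.** *Let $(k,f)$ satisfy (5a), and put $w=e+Sd+\alpha v$. Then*

$$z=n-tq-B(d,e)-Aw,\qquad \|A^*z\|\lesssim\Delta(\alpha+\|z\|). \tag{11}$$

*Furthermore, for every $\tau>0$,*

$$\|z\|\lesssim\delta+|t|+\Delta^2+\sqrt\alpha\,\Delta, \tag{12}$$

$$|t|\psi(\tau)\lesssim\frac{\delta+\Delta^2}{\sqrt\tau}+\Delta+\frac{\Delta(\alpha+\|z\|)}\tau, \tag{13}$$

$$\|e\|\lesssim\frac{\delta+\|d\|\|e\|}{\sqrt\alpha}+|t|\psi(\alpha)+\alpha+\|d\|+\frac{\|d\|\|r\|}\alpha . \tag{14}$$

*Finally, for each $\theta>0$ there is a constant $M_\theta$, depending only on $\theta$ and the problem, with*

$$\|C_f^*r-\alpha\zeta\|\le\theta\|z\|+M_\theta\Delta(\alpha+\|z\|). \tag{15}$$

*Proof.* The identity in (11) follows from (10), (A2) and (A3). Equation (5a) gives

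$$A^*z=\alpha e-A_d^*r, \tag{16}$$

which implies the estimate in (11). Take the inner product of the identity in (11) with $z$. Since $\|w\|\lesssim\Delta$, we obtain

$$\|z\|^2\lesssim\|z\|(\delta+|t|+\Delta^2)+\Delta^2(\alpha+\|z\|),$$

and (12) follows. Applying $G_\tau$ to the same identity and using (7) gives (13). Applying $A^*$ instead and inserting (16) gives

$$e=G_\alpha\big(n-tq-B(d,e)-A(Sd+\alpha v)\big)+(A^*A+\alpha)^{-1}A_d^*r,$$

which proves (14).

For (15), note that

$$C_f^*r-\alpha\zeta=\langle z,q\rangle\ell+S^*A^*z+C_e^*r .$$

As $A$ has dense range, we can write $q=Av_\theta+q_\theta$ with $\|\ell\|\|q_\theta\|\le\theta$. Then $\langle z,q\rangle=\langle A^*z,v_\theta\rangle+\langle z,q_\theta\rangle$, and (11) completes the proof. ∎

For minimizers we also need a preliminary bound. It follows from the standard comparison argument, which is also used in [3, Theorem 4.9].

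**Lemma 4.3.** *Suppose $\partial\mathcal R(k_0)\ne\emptyset$. For $\gamma\ge\gamma_0$ and sufficiently small $\alpha$, every minimizer of $J$ satisfies*

$$\|d\|+\|r\|+\sqrt\alpha\,\|e\|\lesssim\delta+\alpha+\beta .$$

*Proof.* For $p\in\partial\mathcal R(k_0)$ we have $\mathcal R(k_0)-\mathcal R(k)\le\|p\|\|d\|$. By (10),

$$|\langle f^\dagger,e\rangle|=|\langle\omega,Ae\rangle|\lesssim P:=\delta+\|r\|+\|d\|+\|d\|\|e\| .$$

Since $\|k-k_\epsilon\|^2\ge\frac12\|d\|^2-\delta^2$, the inequality $J(k,f)\le J(k_0,f^\dagger)$ yields

$$\|r\|^2+\gamma\|d\|^2+\alpha\|e\|^2\lesssim(1+\gamma)\delta^2+\alpha P+\beta\|d\| .$$

By Young's inequality, the term $\alpha\|d\|\|e\|$ can be absorbed on the left when $\alpha$ is small compared with $\gamma_0$. Treating the linear terms in the same way and dividing by $\gamma$, we get $\|d\|\lesssim\delta+\alpha+\beta$.

Next, $J(k,f)\le J(k,f^\dagger)$ gives $\|r\|^2+\alpha\|e\|^2\lesssim(\delta+\|d\|)^2+\alpha P$. Therefore

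$$\|r\|+\sqrt\alpha\,\|e\|\lesssim\delta+\alpha+\|d\|, \tag{17}$$

and the claim follows. ∎

### 4.1 Lower bounds

As in the classical saturation proofs [4, 6], we place the noise at singular values of a chosen size. Let $\delta$ be so small that $s=s(\delta,\Gamma)<\sigma_1^2$, and let $j$ be the first index with $\sigma_j\le\sqrt s$. By (A1), $\sigma_j\asymp\sigma_{j+1}\asymp\sqrt s$. The span of the two corresponding left singular vectors contains a unit vector $\phi$ with

$$\langle\phi,q\rangle=0,\qquad\|A^*\phi\|\lesssim\sqrt s,\qquad\|A^{-1}\phi\|\lesssim1/\sqrt s .$$

We use the measurements

$$g_\delta=g_0+\delta\phi,\qquad k_\epsilon=k_0, \tag{18}$$

which do not depend on $\alpha$, $\beta$ or $\mathcal R$.

**Proposition 4.4.** *Assume $N(I)$. There are $\kappa,\tau_0>0$ with the following property. Let $\Gamma\in[\gamma_0,\infty]$, and let $(k,f)$ be stationary for (18), with $\beta/\alpha\in I$ and $0<\gamma\le\Gamma$. If $\tau:=\max\{\alpha,s\}\le\tau_0$, then*

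$$\Delta\ge\kappa\,\Theta(\tau).$$

*For $\Gamma=\infty$, condition $N(I)$ is not needed.*

*Proof.* Take $\tau_0\le1$ so small that $\Theta(\tau')\le\sqrt{\tau'}$ for all $\tau'\le\tau_0$ and $\Gamma\ge\gamma_0$. Suppose that $\Delta<\kappa\Theta(\tau)$, where $\kappa<1$. The hidden constants below are independent of $\kappa$ and $\tau_0$. We have

$$\Delta\le\sqrt\tau,\qquad\delta\le s\le\tau,\qquad\frac\delta{\sqrt\tau}\le\Theta(s)\le\Theta(\tau)\lesssim\tau\psi(\tau). \tag{19}$$

*Step 1: the residual is small.* By (12) and (19), $\|z\|\lesssim\tau+|t|$. Then (13) gives

$$|t|\psi(\tau)\lesssim\delta/\sqrt\tau+\Delta+\Delta|t|/\tau .$$

Since $\Delta/\tau\lesssim\kappa\psi(\tau)$, the last term can be absorbed for small $\kappa$. Thus

$$|t|\psi(\tau)\lesssim\delta/\sqrt\tau+\Delta . \tag{20}$$

By (19), this implies $|t|\lesssim\tau$. Consequently $\|z\|\lesssim\tau$ and $\|A^*z\|\lesssim\tau\Delta$.

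*Step 2: the noise forces $\alpha>s$.* Taking the inner product of the identity in (11) with $\phi$, we find

$$\delta=\langle A^*z,A^{-1}\phi\rangle+\langle B(d,e),\phi\rangle+\langle w,A^*\phi\rangle\lesssim\frac{\tau\Delta}{\sqrt s}+\Delta^2+\sqrt s\,\Delta\lesssim\frac{\tau\Delta}{\sqrt s}.$$

Multiplication by $\delta/\tau$ gives $\delta^2/\tau\lesssim\Theta(s)\Delta\le\kappa\Theta(\tau)^2$, that is,

$$\delta/\sqrt\tau\lesssim\sqrt\kappa\,\Theta(\tau). \tag{21}$$

If $\tau=s$, the left-hand side equals $\Theta(\tau)$, which is impossible for small $\kappa$. Hence $\tau=\alpha$. For $\Gamma=\infty$ this is already a contradiction, because then $\Delta\ge\alpha=\Theta(\tau)$.

*Step 3: the kernel drifts.* Put $\zeta'=C_f^*r/\alpha$. By (15) and Step 1,

$$\|\zeta'-\zeta\|\lesssim\theta+M_\theta\sqrt{\tau_0}.$$

Choosing first $\theta$ and then $\tau_0$ small, we achieve $\|\zeta'-\zeta\|\le\theta_0$ and $\|d\|\le\theta_0$. With $a=\alpha/\gamma$ and $\eta=\beta/\alpha$, condition (5b) becomes $\zeta'-d/a\in\eta\,\partial\mathcal R(k_0+d)$. Therefore $N(I)$ gives

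$$\alpha/\Gamma\le a\lesssim|t|+\Delta^2 .$$

Multiply this by $\psi(\alpha)$, and note that $\Delta\psi(\alpha)\lesssim1$ by (7) and (19). Together with $\alpha\le\Delta$, (20) and (21), we obtain

$$\Theta(\alpha)=\alpha+\frac{\alpha\psi(\alpha)}\Gamma\lesssim\frac\delta{\sqrt\alpha}+\Delta\lesssim\sqrt\kappa\,\Theta(\alpha).$$

This is a contradiction for small $\kappa$. ∎

**Theorem 4.5** (Saturation)**.** *Let Assumption A and $N(I)$ hold. For sufficiently small $\delta$ and the measurements (18), the following statements are true.*

*(i) Let $\Gamma\in[\gamma_0,\infty]$. Every stationary pair with $\beta/\alpha\in I$ and $0<\gamma\le\Gamma$ satisfies*

$$\|f-f^\dagger\|+\|k-k_0\|\gtrsim\rho(\delta,\Gamma).$$

*For $\Gamma=\infty$, where $\rho=\delta^{2/3}$, this holds for all parameters and without $N(I)$.*

*(ii) Let $\partial\mathcal R(k_0)\ne\emptyset$ and fix $\gamma=\Gamma\in[\gamma_0,\infty)$. Suppose either that $I$ is bounded, or that $\dim\mathcal U<\infty$ and $C$ is injective. Then there is $\alpha_1>0$ such that every minimizer with $\alpha,\beta\le\alpha_1$ and $\beta/\alpha\in I$ satisfies*

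$$\|f-f^\dagger\|\gtrsim\rho(\delta,\gamma).$$

*Proof.* Since $\rho\to0$ uniformly in $\Gamma$, we may assume in each part that the error in question is below a small fixed constant. In particular, $\|f\|\asymp\|f^\dagger\|$.

(i) By (5a) and (10),

$$\alpha\lesssim\|r\|\lesssim\delta+\|e\|+\|d\|.$$

Thus $\tau\le\tau_0$, and Proposition 4.4 gives $\rho\lesssim\Delta\lesssim\delta+\|e\|+\|d\|$. The term $\delta=\sqrt s\,\rho$ can be absorbed on the left.

(ii) If $I$ is bounded, Lemma 4.3 gives $\|d\|\lesssim\delta+\alpha$. In the other case $A^*C$ is bounded below, and (5a) and (10) imply

$$A^*Cd=A^*\big(n-Ae-B(d,e)\big)-\alpha f+A_d^*r .$$

Here $\|e\|$ is small by assumption and $\|r\|$ is small by Lemma 4.3. Hence $\|d\|\lesssim\delta+\alpha+\|e\|$.

In both cases Proposition 4.4 yields $\Theta(\tau)\lesssim\|e\|+\tau$. For small $\alpha_1$ and $\delta$, the quotient $\Theta(\tau)/\tau\ge\psi(\tau)/\gamma$ is as large as we wish. It follows that $\|e\|\gtrsim\Theta(\tau)\ge\rho$. ∎

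### 4.2 Convergence rates

We now show that the lower bound is attained, and that cancellation of the drift restores the exponent $2/3$.

**Theorem 4.6** (Convergence rates)**.** *Let Assumption A hold and $\partial\mathcal R(k_0)\ne\emptyset$. Fix $\eta>0$, put $\beta=\eta\alpha$ and let $\gamma\ge\gamma_0$. For small $\delta$ and all measurements satisfying (3), every minimizer obeys the following bounds.*

*(i) If $\alpha=s(\delta,\gamma)$, then $\|f-f^\dagger\|+\|k-k_0\|\lesssim\rho(\delta,\gamma)$.*

*(ii) If $\alpha=\delta^{2/3}$ and*

$$\big\langle\ell,\operatorname{prox}_{\eta a\mathcal R}(k_0+a\zeta)-k_0\big\rangle=O(a^2)\qquad(a\to0), \tag{22}$$

*then $\|f-f^\dagger\|+\|k-k_0\|\lesssim\delta^{2/3}$.*

*Proof.* In both cases $\delta\le\alpha$. Lemma 4.3 gives $\|d\|,\|r\|,\|z\|\lesssim\alpha$ and $\Delta\lesssim\sqrt\alpha$. Thus (14) implies

$$\Delta\lesssim\delta/\sqrt\alpha+\alpha+|t|\psi(\alpha). \tag{23}$$

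(i) For $p\in\partial\mathcal R(k_0)$ we have $k_0=\operatorname{prox}_{(\beta/\gamma)\mathcal R}(k_0+\beta p/\gamma)$. Comparison with (6) gives $|t|\lesssim\|d\|\lesssim\delta+\alpha/\gamma$. As $\psi(\alpha)\lesssim\alpha^{-1/2}$, the assertion follows from (23) and (8).

(ii) Compare (6) with the proximal point in (22) for $a=\alpha/\gamma$. Nonexpansiveness and (15) give

$$|t|\lesssim\alpha^2+\delta+\theta\|z\|+M_\theta\alpha\Delta .$$

By (12), $\|z\|\lesssim\delta+|t|+\sqrt\alpha\,\Delta$. Fixing a small $\theta$, we conclude that $|t|\lesssim\delta+\sqrt\alpha\,\Delta$. Now (23) reads

$$\Delta\lesssim\delta/\sqrt\alpha+\alpha+\sqrt\alpha\,\psi(\alpha)\Delta .$$

The last term can be absorbed because $\sqrt\alpha\,\psi(\alpha)\to0$. ∎

Combining part (i) of both theorems gives the exact order of the error.

**Corollary 4.7.** *Suppose that Assumption A and $N((0,\infty))$ hold, that $\partial\mathcal R(k_0)\ne\emptyset$, and that $J$ always has a minimizer. Then, for small $\delta$ and uniformly in $\Gamma\in[\gamma_0,\infty)$,*

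$$E(\delta,\Gamma)\asymp\rho(\delta,\Gamma)\asymp\inf_{\alpha>0}\Big(\frac\delta{\sqrt\alpha}+\alpha+\frac{\alpha\psi(\alpha)}\Gamma\Big).$$

**Remark 4.8.** Tikhonov regularization corresponds to freezing $k=k_\epsilon$. Then (5a) and (17) remain valid and $\|d\|\le\delta$, so (23) gives the classical rate $O(\delta^{2/3})$ for $\alpha=\delta^{2/3}$. In contrast, for fixed $\gamma$,

$$\rho(\delta,\gamma)/\delta^{2/3}=(1+\psi(s)/\gamma)^{1/3}\to\infty .$$

Since $\psi(\alpha)\lesssim\alpha^{-1/2}$, any weight $\gamma\ge\delta^{-1/3}$ removes this loss.

**Remark 4.9.** As $A^*$ is injective, the joint source condition of [3, Theorem 4.9] is equivalent to $\zeta\in\eta\,\partial\mathcal R(k_0)$. The proximal point in (22) then equals $k_0$. Under Assumption A, Theorem 4.6(ii) therefore improves the norm rate of [3] to $O(\delta^{2/3})$. By Theorem 4.5(i), this is optimal for the pair $(k,f)$.

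## 5 Exact rates for the examples

We first check Definition 4.1 for arbitrary penalties on $\mathbb R^2$. We use Alexandrov's theorem: a finite convex function on an open convex subset of $\mathbb R^n$ has a second-order Taylor expansion at almost every point [13, Theorem 13.51].

**Lemma 5.1.** *Let $\mathcal R$ be a penalty on $\mathcal U=\mathbb R^2$. For all $k_0\in\operatorname{dom}\mathcal R$ outside a null set depending only on $\mathcal R$, the gradient $p=\nabla\mathcal R(k_0)$ exists, and the following holds under Assumption A.*

*(i) If $\inf_{\eta\in I}|\langle\ell,\zeta-\eta p\rangle|>0$, then $N(I)$ holds.*

*(ii) If $\langle\ell,\zeta-\eta p\rangle=0$, then (22) holds.*

*Proof.* We discard the boundaries of the convex sets $\operatorname{dom}\mathcal R$ and $\operatorname{argmin}\mathcal R$, and the exceptional set of Alexandrov's theorem. All three are null sets. At each remaining point,

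$$\mathcal R(k_0+d)=\mathcal R(k_0)+\langle p,d\rangle+O(\|d\|^2).$$

Let $d$ be small and $\xi\in\partial\mathcal R(k_0+d)$. For $\|u\|=\|d\|$ we have

$$\langle\xi-p,u\rangle\le\mathcal R(k_0+d+u)-\mathcal R(k_0+d)-\langle p,u\rangle=O(\|d\|^2).$$

Hence $\|\xi-p\|\lesssim\|d\|$.

Now suppose that $\zeta'-d/a=\eta\xi$ and $\|\zeta'-\zeta\|\le1$. If $p=0$, then $k_0$ is interior to $\operatorname{argmin}\mathcal R$, so $\xi=p$. If $p\ne0$, then $\|\xi\|\ge\|p\|/2$, so $\eta a\lesssim a+\|d\|$. In both cases, uniformly in $a,\eta>0$,

$$\langle\ell,d\rangle=a\langle\ell,\zeta'-\eta p\rangle+O\big(a\|d\|+\|d\|^2\big). \tag{24}$$

For small $\theta_0$ this proves (i). For (ii), apply (24) with $\zeta'=\zeta$ and $d=\operatorname{prox}_{\eta a\mathcal R}(k_0+a\zeta)-k_0$. Nonexpansiveness gives $\|d\|\le a\|\zeta-\eta p\|$, and (22) follows. ∎

At these kernels, cancellation requires $\langle\ell,p\rangle$ to have the same sign as the drift $\langle\ell,\zeta\rangle$. We now exhibit two solutions with opposite drifts, so that no penalty can cancel both.

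**Theorem 5.2** (Every convex penalty)**.** *In Example 1, let $\mathcal R$ be any penalty. For almost every $k_0\in\operatorname{dom}\mathcal R$, at least one of the solutions $f^\dagger=1\pm e^{ix}$ has the following property. For small $\delta$ and uniformly in $\Gamma\in[\gamma_0,\infty)$,*

$$E(\delta,\Gamma)\asymp\delta^{2/3}+\begin{cases}\Big(\dfrac{\delta}{\Gamma\log(1/\delta)}\Big)^{1/2}&\text{if }\lambda_j=e^{-|j|},\\[3mm] \delta^{\frac{2m+1}{4m+1}}\,\Gamma^{-\frac{2m}{4m+1}}&\text{if }\lambda_j=(1+|j|)^{-m}.\end{cases}$$

*For fixed $\gamma=\Gamma$ and minimizers with sufficiently small $\alpha,\beta$, the lower bound holds for $\|f-f^\dagger\|$ alone.*

*Proof.* Let $k_0\ne0$ be as in Lemma 5.1. Put

$$\mu=\|k_0\|,\qquad M=k_0^1+k_0^2Q,\qquad k_0^\perp=(-k_0^2,k_0^1).$$

Since $Q^*=-Q$ and $Q^2=-\mathrm{Id}$, the operator $M/\mu$ is orthogonal. Thus $A=MK$ has the singular values $\mu\lambda_j$, and (A1) holds. Condition (A2) holds with $v=\mu^{-2}K^{-2}f^\dagger$ and $\omega=\mu^{-2}MK^{-1}f^\dagger$. Expanding $u$ in the basis $k_0,k_0^\perp$ gives the decomposition in (A3), with

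$$\ell=\mu^{-2}k_0^\perp,\qquad q=MQKf^\dagger,\qquad Su=\mu^{-2}\langle u,k_0\rangle f^\dagger .$$

The Fourier coefficients of $QKf^\dagger=i\operatorname{sgn}(x)(1\pm\lambda_1e^{ix})$ are

$$c_j=\frac2{\pi j}\quad(j\text{ odd}),\qquad c_j=\pm\frac{2\lambda_1}{\pi(j-1)}\quad(j\text{ even}).$$

Hence $|c_j|\asymp(1+|j|)^{-1}$ and $\sum_j|c_j|^2/\lambda_j^2=\infty$. This shows $q\notin\operatorname{ran}A$, so Assumption A holds for both signs.

Using $\langle e^{ix},Q1\rangle=2/\pi$ and $Q^*=-Q$, we compute

$$\mu^2\langle\ell,\zeta\rangle=\langle q,\omega\rangle=\langle QKf^\dagger,K^{-1}f^\dagger\rangle=\pm\frac2\pi\big(\lambda_1^{-1}-\lambda_1\big)\ne0 .$$

Choose the sign so that $\langle\ell,\zeta\rangle\langle\ell,p\rangle\le0$. Then $|\langle\ell,\zeta-\eta p\rangle|\ge|\langle\ell,\zeta\rangle|$ for all $\eta>0$, and Lemma 5.1 gives $N((0,\infty))$. Thus Corollary 4.7 applies. So does Theorem 4.5(ii), because $\|Cu\|=\|u\|\|Kf^\dagger\|$.

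It remains to calculate $\rho$. For small $\tau$ choose $N\ge1$ with $\lambda_N^2\asymp\tau$. Then

$$\psi(\tau)^2=\sum_{j\in\mathbb Z}\frac{\mu^4\lambda_j^2|c_j|^2}{(\mu^2\lambda_j^2+\tau)^2}\asymp\sum_{j=1}^N\frac1{j^2\lambda_j^2}+\frac1{\tau^2}\sum_{j>N}\frac{\lambda_j^2}{j^2}. \tag{25}$$

For $\lambda_j=e^{-|j|}$ this is of order $1/(\tau N^2)$, with $N\asymp\log(1/\tau)$. By (9), $\log(1/s)\asymp\log(1/\delta)$. Equation (8) therefore gives

$$\delta\asymp s^{3/2}+\frac s{\Gamma\log(1/\delta)},\qquad\text{so}\qquad s\asymp\min\{\delta^{2/3},\Gamma\delta\log(1/\delta)\}.$$

For $\lambda_j=(1+|j|)^{-m}$, the sum (25) is of order $1/(\tau N)$, with $N\asymp\tau^{-1/(2m)}$. In this case

$$\delta\asymp s^{3/2}+\frac{s^{1+1/(4m)}}\Gamma,\qquad\text{so}\qquad s\asymp\min\{\delta^{2/3},(\Gamma\delta)^{4m/(4m+1)}\}.$$

The assertion follows from $\rho=\delta/\sqrt s$. ∎

The Bregman distance used in [3] is at least $\frac12\|f-f^\dagger\|^2$. For the Poisson kernel, fixed $\gamma$ and small $\alpha,\beta$, its worst-case value is therefore at least of order $\delta/\log(1/\delta)$, although $f^\dagger$ lies in the range of every power of $A^*A$. An exceptional set of kernels is unavoidable: the indicator function of $\{k_0\}$ is a penalty that turns (2) into Tikhonov regularization with the exact operator.

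The next result shows that the bound $o(\sqrt\delta)$ provided by (9) cannot be improved within our class of problems.

**Theorem 5.3** (No uniform improvement)**.** *Let $\chi:(0,1]\to(0,\infty)$ be nondecreasing with $\chi(\delta)\to0$ as $\delta\to0$. There are a bilinear operator $B:\mathbb R^2\times\ell^2\to\ell^2$, continuous in the sense of Example 1, and vectors $f_\pm$, each a sum of two singular vectors of every $A_k$ with $k\neq0$, such that the following holds. For every penalty $\mathcal R$ and almost every $k_0\in\operatorname{dom}\mathcal R$, one of the solutions $f^\dagger=f_\pm$ satisfies*

$$\limsup_{\delta\to0}\frac{E(\delta,\Gamma)}{\chi(\delta)\sqrt\delta}=\infty\qquad\text{for each fixed }\Gamma\in[\gamma_0,\infty).$$

*Proof.* Let $(b_j)_{j\ge0}$ be the standard basis, $Kb_j=2^{-j}b_j$ and $f_\pm=b_0\pm b_1$. Choose a unit vector $y$, supported on the even indices $j\ge2$, for which $|y_j|/\chi(2^{-j})^2$ is unbounded. This is possible because $\chi(2^{-j})\to0$. Choose a unit vector $y'\notin\operatorname{ran}K$, supported on the odd indices $j\ge3$. Define

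$$Qb_0=\frac{b_1+y}{\sqrt2},\quad Qb_1=\frac{y'-b_0}{\sqrt2},\quad Qy=-\frac{b_0+y'}{\sqrt2},\quad Qy'=\frac{y-b_1}{\sqrt2}.$$

On the orthogonal complement of these four vectors, let $Q$ rotate pairs of orthonormal basis vectors by $\pi/2$. Then $Q^*=-Q$ and $Q^2=-\mathrm{Id}$. Put $B(k,f)=(k^1+k^2Q)Kf$.

We have $QKf_\pm\notin\operatorname{ran}K$ and $\langle QKf_\pm,K^{-1}f_\pm\rangle=\pm3/(2\sqrt2)$. As in the preceding proof, Corollary 4.7 applies for one of the two signs.

For even $j\ge2$, put $s_j=\mu^24^{-j}$ and $\delta_j=\sqrt{s_j}\,\Theta(s_j)$. The $j$-th coordinate of $QKf_\pm$ is $y_j/\sqrt2$, so $\sqrt{s_j}\,\psi(s_j)\gtrsim|y_j|$. Consequently

$$\frac{\rho(\delta_j,\Gamma)^2}{\delta_j}=\frac{\Theta(s_j)}{\sqrt{s_j}}\gtrsim\frac{|y_j|}\Gamma .$$

For large $j$ we have $\delta_j\le s_j\le2^{-j}$, and hence $\chi(\delta_j)\le\chi(2^{-j})$. The choice of $y$ proves the claim. ∎

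Sparse kernels lie at kinks of an $\ell^1$ penalty, which Lemma 5.1 does not cover. Our last result shows that sparsity need not prevent the loss.

**Theorem 5.4** (Convolution with a sparse kernel)**.** *In Example 2, let $k_0=\mathbf 1_{(0,1)}=(h_0+h_1)/\sqrt2$ and $f^\dagger(y)=\cos(\pi y/2)$. For small $\delta$ and uniformly in $\Gamma\in[\gamma_0,\infty)$,*

$$E(\delta,\Gamma)\asymp\delta^{2/3}+\delta^{3/5}\Gamma^{-2/5}.$$

*For fixed $\gamma=\Gamma$ and minimizers with sufficiently small $\alpha$ and bounded $\beta/\alpha$, the lower bound holds for $\|f-f^\dagger\|$ alone.*

*Proof.* Here $(Af)(x)=\int_0^xf$, so (A1) holds with $\sigma_j=2/((2j-1)\pi)$ and left singular functions $\sqrt2\sin(x/\sigma_j)$. Condition (A2) holds with $\omega(x)=\frac\pi2\sin(\pi x/2)$ and $v=\frac{\pi^2}4f^\dagger$.

The function $(Cu)(x)=\int_{x-1}^xu(y)f^\dagger(x-y)\,dy$ has the derivative

$$(Su)(x):=u(x)+\int_{x-1}^xu(y)\,(f^\dagger)'(x-y)\,dy,$$

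and $S$ is bounded. Thus $Cu=(Cu)(0)+ASu$. This is (A3) with

$$q=1,\qquad\ell(y)=\mathbf 1_{(-1,0)}(y)\cos(\pi y/2).$$

The coefficients of $q$ in the left singular basis are $\sqrt2\,\sigma_j$. Hence

$$\psi(\tau)^2=\sum_j\frac{2\sigma_j^4}{(\sigma_j^2+\tau)^2}\asymp\tau^{-1/2}.$$

As in the case $m=1$ of Theorem 5.2, this gives $\rho\asymp\delta^{2/3}+\delta^{3/5}\Gamma^{-2/5}$. Also $h_0+h_1\in\partial\mathcal R(k_0)$. By Corollary 4.7 and Theorem 4.5(ii), it remains to prove $N((0,\infty))$.

We denote the Haar coefficients of $d,\ell,\zeta,\zeta'$ by subscripts. Let $\zeta'-d/a\in\eta\,\partial\mathcal R(k_0+d)$ with $\|d\|<2^{-1/2}$. The first two coefficients of $k_0+d$ are positive, and therefore

$$d_\nu=a(\zeta'_\nu-\eta)\quad(\nu=0,1),\qquad d_\nu=aT_\eta(\zeta'_\nu)\quad(\nu\ge2),$$

where $T_\eta(c)=\operatorname{sgn}(c)\max\{|c|-\eta,0\}$. Since $\ell_1=-\ell_0$, we obtain

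$$\frac{\langle\ell,d\rangle}a=F_\eta(\zeta'):=\ell_0\zeta'_0+\ell_1\zeta'_1+\sum_{\nu\ge2}\ell_\nu T_\eta(\zeta'_\nu).$$

For every $\eta$, the function $F_\eta$ is Lipschitz continuous with constant $\|\ell\|$.

On $(-1,0)$ the function $\ell$ is positive and increasing. The same is true of

$$\zeta(y)=\int_0^{1+y}\omega(x)f^\dagger(x-y)\,dx,$$

because both the interval and the nonnegative integrand grow with $y$. For each Haar function supported in $[-1,0]$, the coefficients $\ell_\nu$ and $\zeta_\nu$ thus have the same sign. For those supported in $[0,1]$ we have $\ell_\nu=0$. Consequently, for every $\eta>0$,

$$F_\eta(\zeta)\ge\ell_0(\zeta_0-\zeta_1)=\Big(\int_{-1}^0\ell\Big)\Big(\int_{-1}^0\zeta\Big)=:c_*>0 .$$

If $\theta_0<2^{-1/2}$ and $\theta_0\|\ell\|\le c_*/2$, then $\|\zeta'-\zeta\|\le\theta_0$ implies $\langle\ell,d\rangle\ge c_*a/2$. This proves $N((0,\infty))$. ∎

**Remark 5.5.** The formulas also give the weight needed to repair the method. In Theorem 5.4, $E(\delta,\Gamma)=O(\delta^{2/3})$ holds if and only if $\Gamma\gtrsim\delta^{-1/6}$. For the Poisson kernel in Theorem 5.2, it holds if and only if $\Gamma\gtrsim\delta^{-1/3}/\log(1/\delta)$. Although kernel and data have the same noise level, their misfits must receive increasingly unequal weights.
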